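# REGRESSION ESTIMATORS THAT REMAIN EFFICIENT WHEN THE OUTLIERS AVOID AN UNKNOWN REGION

Claude

*Autonomous unpublished manuscript*

This paper studies efficiency at contaminated distributions of the linear regression model. The outliers form a fixed fraction of the data and may lie among the good observations, but they miss some unknown open set. We compute the information bound and show that it can be reached without knowing that set. For normal errors, one estimator is $n^{1/2}$-consistent whenever the parameters are identifiable. For nondegenerate designs with full support, identifiability holds for all but countably many outlier fractions below one. For an unknown positive error density that has finite Fisher information and is nowhere log-linear, the slopes are $n^{1/2}$-estimable for every fraction below one, provided the design is continuous and the outliers miss a range of carriers, miss a range of errors and do not imitate the model. Under further mild conditions, any prescribed efficiency below one is attained in both models. Full efficiency is attained under quantitative regularity conditions on the outlier distribution, and some such conditions are necessary. The proof of necessity also settles a conjecture of Nguyen and Matias. A version of the normal-error estimator has asymptotic breakdown point $1/2$. The efficiency results are pointwise and the dimension is fixed.

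*AMS subject classifications.* Primary 62J05; secondary 62F35, 62G20.

*Key words and phrases.* Adaptive estimation, gross-error model, information bound, truncated likelihood.

**1. Introduction.** The efficiency of a robust regression estimator is traditionally measured at a distribution without outliers. MM-estimators [Yohai (1987)] combine breakdown point $1/2$ with any normal efficiency below one. Gervini and Yohai (2002) reached efficiency one by comparing the distribution of the residuals with the model and deleting the excess, and Marazzi and Yohai (2004) followed such a deletion by truncated maximum likelihood. For uncontaminated data, Bickel (1982) estimated the slopes efficiently without knowing the error density.

With a fixed fraction of outliers these estimators are in general inconsistent, and the theory turns from variance to maximum bias. Indeed, no estimator is consistent on a whole gross-error neighborhood [Huber (1964), He and Simpson (1993)]. This worst-case result does not say at which contaminated distributions efficient estimation remains possible, or what efficiency should mean there.

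Earlier positive results prescribe where the outliers are or how they arise. Collins (1976), Collins, Sheahan and Zheng (1986) and Efron (2007) work with a known uncontaminated central interval. Berenguer-Rico, Johansen and Nielsen (2023) and Berenguer-Rico and Nielsen (2023) place the outliers beyond the range of the good errors. With clean carriers, consistency is possible when the corruptions are independent of the design [d'Orsi, Novikov and Steurer (2021)], and at a logarithmic rate for Gaussian designs when they are not [Diakonikolas et al. (2026)].

The work closest to ours is Nguyen and Matias (2014). They estimate the weight of a known uniform component when the other component vanishes on an unknown interval. They obtain $n^{1/2}$-consistent estimators and the information bound, and conjecture that no estimator attains the bound.

We assume that the outliers miss an open set, called the *window*, whose position and shape are unknown. The outliers need not be separated from the regression hyperplane, and they need not be a minority. The information about the regression parameter turns out to be that of the good observations in the outlier-free part of the sample space. Under the identifiability and regularity conditions of Sections 3 and 4, we prove the following for normal errors and for an unknown error density.

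1. For each $\eta>0$, one estimator has efficiency at least $1-\eta$ relative to this bound, with no smoothness condition on the outlier distribution.
2. One estimator attains the bound exactly if the outlier distribution is not extremely thin anywhere on its support. For normal errors we also require that the window not be extremely narrow or remote above any value of the carriers.
3. No estimator attains the bound exactly at all the distributions covered by statement 1.

Thus full efficiency extends from the central model to a large class of contaminated distributions. But the gap between high and full efficiency, which Gervini and Yohai closed at the central model, cannot be closed everywhere.

The constructions use several known ideas. Measuring contamination by a one-sided discrepancy follows Gervini and Yohai (2002). Components dominated by the data distribution appear in Rudas, Clogg and Lindsay (1994), Patra and Sen (2016) and Arias-Castro and Jiang (2021). For unknown errors we use quasi-independence [Goodman (1968)], selection of valid moment conditions [Andrews (1999)] and approximation of an information bound by finitely many of them [Chamberlain (1987)]. Statement 3 is in the spirit of Ritov and Bickel (1990).

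The estimators are defined in Section 2. Section 3 treats identifiability and robustness, Section 4 treats efficiency, and Section 5 gives examples and limitations. The proofs are in the Appendices.

**2. The estimators.** We observe i.i.d. vectors $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$ with distribution

$$H=(1-\varepsilon)P+\varepsilon G,\qquad 0\le\varepsilon<1. \tag{1}$$

Under $P$, the error $u=y-x'\theta$ is independent of $x$ and has distribution $F$ with density $f$. Write $Q=(1-\varepsilon)P$ and $M=\varepsilon G$, and let $\mu$ be the $x$-marginal of $Q$. Let $K$ be the support of $M$. Its complement $Z$ is the window, and $H=Q$ on $Z$. None of $\varepsilon$, $\mu$, $G$ and $Z$ is known.

In the *normal model*, $F=N(0,\sigma^2)$, the parameter is $\xi=(\theta,\sigma)$, and $x$ may contain an intercept. In the *semiparametric model*, $F$ is unknown and absorbs the intercept, and $\xi=\theta$.

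The first $n_0=\lceil n/\log n\rceil$ observations form a pilot sample, with empirical distribution $\hat H$. The others form the main sample, with empirical distribution $\tilde H$. Put $\tau=n_0^{-1/4}$. The user chooses a tolerated loss of efficiency $\eta\in[0,1)$ and a default estimator $T_{0n}$, such as the least median of squares. Ties are broken by a fixed measurable rule.

Both constructions have a resolution level $k$. Everything computed up to level $k$ is built from integrals of finitely many functions. These functions and their first two derivatives in the parameter are bounded on the parameter set of that level. Let $c_k\ge k$ bound their number and these suprema. We fix integers $k_n\to\infty$ such that, for large $n$,

$$c_{k_n}\le\log n,\qquad k_n=o(\log\log n). \tag{2}$$

This choice does not depend on $H$.

2.1. *Normal errors.* For a parameter value $\zeta=(t,s)$, let $\Phi_\zeta(x,\cdot)=N(x't,s^2)$. Let $\nu\otimes\Phi_\zeta$ be the measure with $x$-marginal $\nu$ and these conditional distributions. We say that $\zeta$ *fits $H$ on* an open set $A$ if, for some finite measure $\nu$,

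$$\nu\otimes\Phi_\zeta\le H,\quad\text{with equality on all subsets of }A.$$

The true $\xi$ fits $H$ on $Z$.

The grid of level $k$ consists of the points of $[-k,k]^p\times[-2^k,2^k]$ whose coordinates are multiples of $2^{-k}$. We use the following notation.

- $\mathcal A_k$ is the family of nonempty unions of open boxes with vertices on the grid.
- $\mathcal I_k$ is the family of nonempty unions of open intervals whose endpoints are on the $y$-grid or infinite.
- $\mathcal P_k$ is the partition of $[-k,k]^p$ into cells that are products of grid points and open intervals between consecutive grid points.
- $\Xi_k=\{(t,s):\|t\|\le k,\ 1/k\le s\le k\}$.

For $A\in\mathcal A_k$, the section $A_x=\{y:(x,y)\in A\}$ is constant on each cell. Define

$$\mu_A(B)=\int_{A\cap(B\times\mathbb R)}\frac{dH}{\Phi_\zeta(x,A_x)},\qquad \mu_I(B)=\int_{B\times I}\frac{dH}{\Phi_\zeta(x,I)}. \tag{3}$$

Each quantity extrapolates the mass of good data with $x\in B$ from a part of the sample space. At $\zeta=\xi$, outliers can only increase it. This suggests the discrepancy

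$$D_k(H;A,\zeta)=\sum_{B\in\mathcal P_k}\max_{I\in\mathcal I_k}\{\mu_A(B)-\mu_I(B)\}^+,$$

which is nondecreasing in $k$. The *truncated MLE on $A$* maximizes the likelihood of the observations in $A$, conditional on $x_i$ and on $y_i\in A_{x_i}$.

Fix $m\in[0,1/2]$, a presumed lower bound for $H(Z)$. The choice $m=0$ is allowed.

*Step 1.* Find the least $j\le k_n$ for which some $(\tilde A,\tilde\xi)\in\mathcal A_j\times\Xi_j$ satisfies

$$\hat H(\tilde A)\ge m+\tau,\qquad D_{k_n}(\hat H;\tilde A,\tilde\xi)\le\tau.$$

Let $\hat\xi$ be the truncated MLE on $\tilde A$ from the pilot sample.

*Step 2.* Accept $A\in\mathcal A_{k_n}$ if $D_{k_n}(\hat H;A,\hat\xi)\le\tau$. Let $v_\zeta(x,A)$ be the covariance matrix, under $\zeta$, of the normal score given $x$ and $y\in A_x$. Put $\hat J(A)=\int_Av_{\hat\xi}(x,A)\,d\hat H$.

If $\eta>0$, let $\hat A$ be an accepted set of least level such that $\det\hat J(\hat A)$ is at least $1-\eta$ times the maximum over accepted sets. If $\eta=0$, let $\hat A$ be the union of the open grid boxes of level $k_n$ whose $2^{-k_n}$-neighborhood lies in an accepted set.

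*Step 3.* Let $T_n$ be the regression part of the truncated MLE on $\hat A$ from the main sample.

If Step 1 finds no pair, put $T_n=T_{0n}$. If a later quantity is undefined, or Step 3 ends farther than 1 from the regression part $\tilde\theta$ of $\tilde\xi$, put $T_n=\tilde\theta$.

2.2. *Unknown error distribution.* Fix a sequence of pairs $(a,b)$ of $C^\infty$ functions $a:\mathbb R^p\to[0,1]$ and $b:\mathbb R\to[0,1]$ with the following properties. Each product $a(x)b(r)$ is positive exactly on an open box, and the $j$th box lies in $[-j,j]^{p+1}$. The indicator of every open box with rational vertices is a pointwise limit of products having that box.

For each pair and each $k$, fix also a *cover*. This is a smooth pair with values in $[0,1]$ whose product is 1 on the $1/k$-neighborhood of the box and 0 outside its $2/k$-neighborhood, in the sup norm.

Write $[a,b]=\int a(x)b(y-x't)\,dH$. Given a reference pair $(a_0,b_0)$, put

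$$e_{a,b}(t)=[a,b]-\frac{[a,b_0][a_0,b]}{[a_0,b_0]}. \tag{4}$$

This is the excess of $[a,b]$ over what independence of carriers and residuals predicts. Its derivative with respect to $H$ is represented by

$$\varphi_{a,b}(x,r)=\Big\{a(x)-\frac{[a,b_0]}{[a_0,b_0]}a_0(x)\Big\}\Big\{b(r)-\frac{[a_0,b]}{[a_0,b_0]}b_0(r)\Big\},\qquad r=y-x't. \tag{5}$$

*Step 1.* Find the least $j\le k_n$ for which one of the first $j$ pairs $(a_0,b_0)$ and some $t$ with $\|t\|\le j$ satisfy, under $\hat H$,

$$[a_0,b_0]\ge1/j,\qquad e_{a,b}(t)\ge-\tau\quad\text{for the first }k_n\text{ pairs}.$$

Keep this reference pair. Let $\hat\theta$ be the slope of the least absolute deviation (LAD) fit, with intercept, to the pilot observations with $a_0(x_i)>0$.

*Step 2.* Accept one of the first $k_n$ pairs if its cover of level $k_n$ has excess at most $\tau$ at $(\hat H,\hat\theta)$. For $j\le k_n$, collect (4) and (5) for the accepted pairs among the first $j$ into vectors $e$ and $\varphi$. Put

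$$\Gamma=\int\varphi\varphi'\,dH,\qquad d=-\frac{\partial e}{\partial t'},\qquad W_j=(\Gamma+j^{-1}\mathrm{Id})^{-1}d,\qquad J_j=d'W_j,$$

with $J_j=0$ if there is no such pair. Hats denote evaluation at $(\hat H,\hat\theta)$. If $\eta=0$, take $j=k_n$. Otherwise take the least $j$ with $\det\hat J_j\ge(1-\eta)\det\hat J_{k_n}$.

*Step 3.* With $\tilde e$ computed from $\tilde H$, put

$$T_n=\hat\theta+\hat J_j^{-1}\hat W_j'\,\tilde e(\hat\theta).$$

If any step is undefined, put $T_n=T_{0n}$.

**3. Identifiability and robustness.** In this section we give conditions under which the outliers cause no asymptotic bias. We then bound the effect of arbitrary outliers.

3.1. *Identifiability and consistency.* For the normal model we use two conditions.

R1. $P(x'v=0)=0$ for every $v\ne0$, and $E_P\|x\|^2<\infty$.

R2. $H(Z)>m$, and no $\zeta\ne\xi$ fits $H$ on an open set of $H$-probability greater than $m$.

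The second part of R2 is exactly identifiability. If it fails, $H$ has two representations (1) with different parameters, both with windows of probability greater than $m$. This happens, for example, when $m=0$ and the density of $H$ is proportional to the maximum of two shifted normal densities. The next theorem shows that such cases are exceptional.

THEOREM 3.1. *Assume the normal model and* R1.

(i) *If $H(Z)>1/2$, then* R2 *holds with $m=1/2$.*

(ii) *Fix $P$ and $G$ such that the support of $G$ is a proper subset of the support of $P$. Then* R2 *holds with $m=0$ for all but countably many $\varepsilon\in(0,1)$. If $P(K)=0$, there are no exceptions.*

For the semiparametric model we assume the following.

U1. The density $f$ is positive and absolutely continuous, its Fisher information $i(f)$ is finite, and $\log f$ is not affine on any interval. The measure $\mu$ has finite second moments and gives no mass to affine hyperplanes.

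U2. There are an open box $B_0$ with $\mu(B_0)>0$ and a nonempty open interval $I_0$ such that $M(x\in B_0)=M(u\in I_0)=0$.

U3. There is no open interval $I$ such that, in the coordinates $(x,u)$, $M$ coincides on $\mathbb R^p\times I$ with a nonzero measure $\nu\otimes F$.

The sets $B_0$ and $I_0$ are unknown and may be arbitrarily small and remote. In particular, U2 holds for every compactly supported $G$ when the design is unbounded. Condition U3 says that the outliers do not themselves follow the model in a band of errors.

Let $T_n^{(1)}$ be the regression estimate of Step 1 (truncated MLE or LAD), recomputed from the main sample.

THEOREM 3.2. *We have $T_n^{(1)}-\theta=O_P(n^{-1/2})$ in the normal model under* R2 *alone, and in the semiparametric model under* U1–U3.

No bound on $\varepsilon<1$ is needed in the semiparametric model. The reason is that U2 provides an outlier-free cross, and any two such crosses intersect.

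3.2. *Breakdown point.* The next result assumes neither a window nor normal errors.

THEOREM 3.3. *Let $T_n$ be the estimator of Section* 2.1 *with $m=1/2$, and suppose $P(x'v=0)=0$ for every $v\ne0$. For each $\varepsilon<1/2$ there is $L_\varepsilon<\infty$ such that*

$$\sup_G\Pr\{T_n\ne T_{0n}\text{ and }\|T_n\|>L_\varepsilon\}\to0.$$

*Thus $T_n$ inherits an asymptotic breakdown point of $1/2$ from $T_{0n}$.*

**4. Asymptotic efficiency.** We first determine the information bound at an arbitrary distribution (1). Let $\ell$ be the score for $\xi$ under $P$, and let $\mathcal N$ be the space of nuisance scores:

- In the normal model, $\ell=(xu/\sigma^2,\ (u^2-\sigma^2)/\sigma^3)$, and $\mathcal N$ consists of the bounded functions $\alpha(x)$.
- In the semiparametric model, $\ell=-xf'(u)/f(u)$, and $\mathcal N$ consists of the sums $\alpha(x)+\beta(u)$ of bounded functions, with $\int\beta\,dF=0$.

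For a Borel set $A$, let $s_A$ vanish off $A$ and equal, on $A$, the residual of $\ell$ after projection on the closure of $\mathcal N$ in $L^2(Q|_A)$. Put $J(A)=\int s_As_A'\,dQ$, so that

$$h'J(A)h=\inf_{g\in\mathcal N}\int_A(h'\ell-g)^2\,dQ. \tag{6}$$

In the normal model,

$$s_A=1_A\{\ell-E_P(\ell\mid x,\ y\in A_x)\}. \tag{7}$$

Take a vector $h$, a function $g\in\mathcal N$ and a bounded function $w$ with $\int g\,dQ+\int w\,dM=0$. They define a path $H_t$ that replaces $\xi$ by $\xi+th$, $\mu$ by $(1+t\alpha)\mu$ and $M$ by $(1+tw)M$. In the semiparametric model it also replaces $F$ by $(1+t\beta)F$. An estimator is *regular* if its error, multiplied by $n^{1/2}$, has the same limit law under $H_{1/\sqrt n}$ for all such paths. The paths leave $K$ unchanged, so the following bound applies even when the window is known.

Let $C=\{dQ/dH=1\}$ be the set on which an observation is certainly not an outlier.

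THEOREM 4.1. *Assume* R1 *in the normal model or* U1 *in the semiparametric model. Suppose $J(C)$ is nonsingular, and let $V$ and $\psi$ be the $\theta$-blocks of $J(C)^{-1}$ and $J(C)^{-1}s_C$. Then the limit law of every regular estimator is a convolution with $N(0,V)$. An estimator $T_n$ is regular with limit $N(0,V)$ if and only if*

$$\sqrt n\,(T_n-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)+o_P(1). \tag{8}$$

*If instead $Q(C)=0$, no regular estimator exists.*

We call $T_n$ *efficient at $H$* if (8) holds. To approach the bound we use the following conditions.

A1. Every $M$-null subset of $K$ is $P$-null.

A2. $\int\|x\|^2dM<\infty$, and $\nu\otimes\Phi_\xi\le M$ only for $\nu=0$.

Condition A1 says that $C=Z$ up to an $H$-null set. It holds if $P(K)=0$, or if $G$ has a positive $P$-density on $K$. The second part of A2 says that observations following the model are not counted as outliers. It holds if $K$ contains no line $\{x\}\times\mathbb R$.

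THEOREM 4.2. *Let $0<\eta<1$. Assume* A1, *together with* R1, R2 *and* A2 *in the normal model or* U1–U3 *in the semiparametric model. Then $J(Z)$ is nonsingular, and there are positive definite matrices $V_n$, determined by $H$ and the pilot sample, such that*

$$\sqrt n\,V_n^{-1/2}(T_n-\theta)\to_DN(0,\mathrm{Id}),\qquad \Pr\{V_n\le V/(1-\eta)\}\to1.$$

For full efficiency we assume that the following hold for some unknown $c<\infty$.

A3. $G\{z^*:\|z^*-z\|<r\}\ge\exp[-\{(2+\|z\|)/r\}^c]$ for all $z\in K$ and $0<r\le1$.

A4. For each $x$ there is $y$ with $|y|\le(2+\|x\|)^c$ such that the distance from $(x,y)$ to $K$ is at least $(2+\|x\|)^{-c}$.

Condition A3 is a weak form of the standardness condition used in support estimation [Cuevas and Fraiman (1997)]. It holds for finitely many point masses, for uniform distributions on spheres and convex bodies, and for densities on a convex body that are bounded below by a multiple of a power of the distance to its boundary. Condition A4 holds for every compact $K$.

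THEOREM 4.3. *Let $\eta=0$. Assume* A1 *and* A3, *together with* R1, R2 *and* A4 *in the normal model or* U1–U3 *in the semiparametric model. Then $J(Z)$ is nonsingular and $T_n$ is efficient at $H$.*

With $\varepsilon=0$ and $m=1/2$, Theorems 3.3 and 4.3 give the combination of asymptotic breakdown point $1/2$ and full normal efficiency found by Gervini and Yohai (2002). The same estimator is efficient at every contaminated normal model that satisfies R1, A1, A3, A4 and $H(Z)>1/2$.

The last theorem shows that the loss $\eta$ in Theorem 4.2 cannot be removed by any estimator. Its second part concerns the model of Nguyen and Matias (2014). There the density on $[0,1]$ is $\pi+(1-\pi)g$, where the density $g$ is continuous, nonincreasing and positive exactly on $[0,1-\delta)$. They show that an estimator of $\pi$ is efficient if and only if it equals $(n\delta)^{-1}\#\{i:X_i\ge1-\delta\}+o_P(n^{-1/2})$.

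THEOREM 4.4. (i) *Fix $0<\varepsilon<1$ and $P$ satisfying* R1 *in the normal model or* U1 *in the semiparametric model. Suppose an estimator is efficient at* (1) *for every $G$ with finite support. Then it fails to be $n^{1/2}$-consistent for some $G$ carried by a convergent sequence. This $G$ satisfies the conditions of Theorem* 4.2, *with $m=0$ in the normal model.*

(ii) *In the model of Nguyen and Matias, no estimator of $\pi$ is efficient for all $\pi\in(0,1)$, $\delta\in(0,1)$ and $g$.*

Part (ii) is their conjecture, understood with $\delta$ unknown. For known $\delta$, the statistic above is itself efficient.

**5. Examples and limitations.** Suppose first that $P(K)=0$, as for a cluster of leverage points whose support is disjoint from that of $P$. In the normal model, (8) then says that $T_n$ differs by $o_P(n^{-1/2})$ from least squares applied to the good observations. In the semiparametric model,

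$$V=\{(1-\varepsilon)\,i(f)\operatorname{Cov}_P(x)\}^{-1}.$$

This is the bound for a statistician who knows which observations are outliers and knows $f$ up to location.

Suppose next that the errors are normal, A1 holds and $Z=\{u/\sigma\in S\}$ for a symmetric set $S$. By (7), the bound corresponds to efficiency $\int_Sr^2\phi(r)\,dr$ relative to least squares on the good observations, where $\phi$ is the standard normal density. This efficiency is $0.90$ if the outliers fill $|u|\ge2.5\sigma$. It is still $0.80$ if they fill the central band $|u|\le\sigma$, where deleting large residuals cannot remove them.

Theorems 3.2, 4.2 and 4.3 hold for each fixed $H$, and no uniformity is claimed. The estimators are not equivariant, involve exhaustive searches and use a very slowly growing resolution. They establish what is attainable, and we make no claim about their behavior in samples of practical size.

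## APPENDIX A

**Proofs of identifiability and robustness results.** "Eventually" means with probability tending to one. We write $O^*(a_n)$ for $O_P\{a_n(\log n)^c\}$ with some $c$.

Apply Hoeffding's inequality on a parameter grid of mesh $1/n$. By (2), the empirical integrals used up to level $k_n$ differ from their population values by $O^*(n^{-1/2})=o_P(\tau)$, uniformly in the integrand and the parameter. Replacing $\xi$ by an $n_0^{1/2}$-consistent estimate causes an error of the same order. We use these facts throughout.

PROOF OF THEOREM 3.1. Let $W$ be open with $P(W)>0$, and let $\zeta_1,\zeta_2\ne\xi$. We claim that no finite measures $\nu_1,\nu_2$ satisfy

$$P=\nu_1\otimes\Phi_{\zeta_1}-\nu_2\otimes\Phi_{\zeta_2}\quad\text{on }W. \tag{9}$$

Otherwise, for $x$ in a set of positive $\mu$-measure, the density of $\Phi_\xi(x,\cdot)$ would be a linear combination of the other two densities on an interval. By R1 it differs from both for almost every $x$. Distinct normal densities are linearly independent on every interval, which proves the claim.

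Taking $\nu_2=0$ shows that if $\zeta$ fits $H$ on $A$ and $P(A\cap Z)>0$, then $\zeta=\xi$. If $H(A)$ and $H(Z)$ exceed $1/2$, then $Q(A\cap Z)=H(A\cap Z)>0$. This proves (i).

For (ii), write $H_\varepsilon$ for (1). The support assumption gives $P(Z)>0$, and it gives $P(A)>0$ for every open $A$ with $H_\varepsilon(A)>0$. This settles the case $P(K)=0$.

In general, for each exceptional $\varepsilon$ choose an open set $A_\varepsilon$ of positive probability on which a parameter other than $\xi$ fits. If $\varepsilon<\varepsilon^*$, then $H_\varepsilon/\varepsilon-H_{\varepsilon^*}/\varepsilon^*$ is a positive multiple of $P$. Thus (9) holds on $A_\varepsilon\cap A_{\varepsilon^*}$, and this intersection is $P$-null. There can be only countably many such sets of positive $P$-probability. □

LEMMA A.1. *A parameter $\zeta$ fits $H$ on $A\in\mathcal A_j$ if and only if $D_k(H;A,\zeta)=0$ for all $k\ge j$. In that case one may take $\nu=\mu_A$.*

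PROOF. If $\zeta$ fits with a measure $\nu$, then $\mu_A\le\nu\le\mu_I$ for every $I$.

Conversely, suppose all the discrepancies vanish. The nested partitions generate the Borel sets, so $\mu_A\le\mu_I$ for every $I\in\bigcup_k\mathcal I_k$. Multiplying by $\Phi_\zeta(x,I)$ gives

$$(\mu_A\otimes\Phi_\zeta)(B\times I)\le H(B\times I)$$

for all Borel $B$. This extends to open $I$ by increasing limits, to Borel $I$ by outer regularity, and then to all Borel subsets of $\mathbb R^{p+1}$. The two measures give $A$ the same mass, so they coincide on $A$. □

LEMMA A.2. *Suppose $H=\nu\otimes\Phi_\xi$ on an open set $W$, where $\nu$ has finite second moments and the $x$-marginal of $H|_W$ is not carried by a proper subspace. Define $s_W$ and $J(W)$ with $\nu\otimes\Phi_\xi$ in place of $Q$. Let $A_n\in\mathcal A_{k_n}$ be nonrandom subsets of $W$ with $H(W\setminus A_n)\to0$.*

*Then $J(W)$ is nonsingular and $s_{A_n}\to s_W$ in $L^2(H)$. The truncated MLE on $A_n$ from $N$ observations, $n_0\le N\le n$, equals*

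$$\xi+J(W)^{-1}\frac1N\sum_is_W(z_i)+o_P(N^{-1/2}).$$

PROOF. By the delta method we may use the natural parameter $(\theta/\sigma^2,1/\sigma^2)$, with sufficient statistic $(xy,-y^2/2)$. The function $h_1'xy-h_2y^2/2$ is constant in $y$ on an interval only if $h_2=0$ and $h_1'x=0$. Hence $J(W)$ is nonsingular.

By (7),

$$s_W-s_{A_n}=s_W1_{W\setminus A_n}+1_{A_n}E(s_W\mid x,\ y\in A_{n,x}).$$

The first term tends to zero in $L^2$. The second has squared norm

$$\int\frac{\|E(s_W1_{A_n}\mid x)\|^2}{\Phi_\xi(x,A_{n,x})}\,d\nu,$$

with $0/0=0$. The integrand is at most $E(\|s_W\|^2\mid x)$. It tends to zero in measure because $E(s_W\mid x)=0$ and $H(W\setminus A_n)\to0$. Thus $s_{A_n}\to s_W$.

The log-likelihood is concave in the natural parameter. Its increment at $h/\sqrt N$ is

$$N^{-1/2}\sum_ih's_{A_n}(z_i)-\sum_i1_{A_n}(z_i)\log E\{\exp(h's_{A_n}/\sqrt N)\mid x_i,\ y\in A_{n,x_i}\}.$$

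Since $\sup\|s_{A_n}\|=O(4^{k_n})=O(\log n)$, each logarithm is $\{1+o(1)\}h'v_\xi(x_i,A_n)h/(2N)$, uniformly in $i$. By Chebyshev's inequality the second sum is $h'J(W)h/2+o_P(1)$. In the first sum $s_{A_n}$ may be replaced by $s_W$, because both have mean zero.

We now use the convexity lemma of Hjort and Pollard (1993). It states that if concave functions equal $h'U_n-h'Jh/2+o_P(1)$ at each $h$, with $U_n=O_P(1)$ and $J$ positive definite, then their maximizers are $J^{-1}U_n+o_P(1)$. This gives the expansion. □

In the semiparametric model, call $(a_0,b_0,t)$ an *anchor* if $[a_0,b_0]>0$ and $e_{a,b}(t)\ge0$ for every pair in the sequence. Let $B_1\times I_1$ denote the box of $(a_0,b_0)$.

LEMMA A.3. *Under* U1–U3 *an anchor exists. Every anchor has $t=\theta$, $\mu(B_1)>0$ and $M(x\in B_1)=M(u\in I_1)=0$. Consequently, for all bounded $a$ and $b$,*

$$e_{a,b}(\theta)=\int a(x)b(u)\,dM. \tag{10}$$

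PROOF. If $M(x\in B_1)=M(u\in I_1)=0$, then at $t=\theta$ the three integrals in the fraction in (4) involve only $\mu\otimes F$. This gives (10) when $\mu(B_1)>0$. A pair whose box lies in $B_0\times I_0$ and has positive $Q$-mass therefore yields an anchor.

Now take any anchor, and let $H^t$ be the law of $(x,y-x't)$. The fraction in (4) is the integral of $a(x)b(r)$ under a finite product measure $\mu_1\otimes F_1$. Passing to indicators gives $\mu_1\otimes F_1\le H^t$ on rational open boxes. The inequality extends to half-open boxes by monotone limits, and hence to all Borel sets. Both measures give the same integral to $a_0(x)$, and also to $b_0(r)$. Therefore

$$H^t=\mu_1\otimes F_1\quad\text{on }(B_1\times\mathbb R)\cup(\mathbb R^p\times I_1). \tag{11}$$

On $B_0\times I_1$ we also have $dH^t=f\{r+x'(t-\theta)\}\,dr\,d\mu$. By (11), the conditional law of $r$ on $I_1$ is the same for almost all $x\in B_0$. So $\log f(r+\lambda)-\log f(r+\lambda^*)$ is constant on $I_1$ for all $\lambda,\lambda^*$ in a set that carries the distribution of $x'(t-\theta)$ on $B_0$.

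If $t\ne\theta$, this distribution has no atoms, so some point $\lambda$ of the set is a limit of other points. On $I_1+\lambda$, the continuous function $\log f$ then has constant increments for arbitrarily small step lengths. It is therefore affine there, contrary to U1. Thus $t=\theta$.

Since $\mu_1\otimes F_1=\mu\otimes F$ on $B_0\times I_1$, we may rescale the factors so that $\mu_1=\mu$ on $B_0$ and $F_1=F$ on $I_1$. By (11), $M=(\mu_1-\mu)\otimes F$ on $\mathbb R^p\times I_1$. Condition U3 gives $\mu_1=\mu$ and $M(u\in I_1)=0$.

Domination on $B_0\times\mathbb R$ gives $F_1\le F$. Now (11) shows that $H\le Q$ on $B_1\times\mathbb R$, so $M(x\in B_1)=0$. Finally, $[a_0,b_0]>0$ implies $\mu(B_1)>0$. □

PROOF OF THEOREM 3.2. Consider first the normal model. For some $j_0$, we have $\xi\in\Xi_{j_0}$ and $\mathcal A_{j_0}$ contains a subset of $Z$ of probability greater than $m$. So Step 1 eventually stops at a level $j\le j_0$. Members of $\mathcal A_{j_0}$ with probability at most $m$ are eventually rejected.

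Take any other $A\in\mathcal A_{j_0}$. If $\xi$ fits on $A$, remove a small open ball around $\xi$ from $\Xi_{j_0}$. Otherwise remove nothing. By R2 and Lemma A.1, the remaining compact set is covered by the increasing open sets $\{\zeta:D_k(H;A,\zeta)>0\}$. Some $D_k$ is therefore bounded away from zero on it, and all its points are eventually rejected.

Hence $\tilde\xi\to\xi$ in probability. Moreover, $\tilde A$ is eventually one of finitely many sets of probability greater than $m$ on which $\xi$ fits. For such a set, $\mu_A$ is not carried by a subspace $\{x'v=0\}$, since otherwise $(\theta+v,\sigma)$ would also fit. Lemma A.2 with $A_n=W=A$ gives the result.

In the semiparametric model, the existence of an anchor shows that Step 1 eventually stops at a level $j\le j_0$, for some $j_0$. Take one of the first $j_0$ pairs that belongs to no anchor. The set

$$\{t:\|t\|\le j_0,\ [a_0,b_0]\ge1/(2j_0)\}$$

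is compact. So the minimum of finitely many functions $e_{a,b}$ is negative and bounded away from zero on it, and the pair is eventually rejected.

The selected pair is thus eventually one of finitely many pairs to which Lemma A.3 applies. For each of them, the observations with $x\in B_1$ follow the regression model with a bounded nondegenerate design. The error density is continuous and positive at its median. Under these conditions the LAD estimator is $n^{1/2}$-consistent [Pollard (1991)].

In both models, the same argument shows that the pilot estimate is $n_0^{1/2}$-consistent. □

PROOF OF THEOREM 3.3. Choose $\delta>0$ with $(\varepsilon+3\delta)/(1-\delta)<1/2$. Choose an integer $L$ and $\kappa>0$ such that $P(|y|>L)\le\delta$ and $P(|x'v|<\kappa)\le\delta$ for every unit vector $v$. The Vapnik–Chervonenkis inequality shows that, with probability tending to one uniformly in $G$,

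$$\sup_{\|v\|=1}\hat H(|x'v|<\kappa\text{ or }|y|>L)\le\varepsilon+3\delta.$$

A normal distribution whose mean has absolute value at least $L+2L/\delta$ gives mass at most $\delta$ to $[-L,L]$, whatever its variance.

Suppose that $\kappa\|\tilde\theta\|/2\ge L+2L/\delta$, and put $v=\tilde\theta/\|\tilde\theta\|$. For large $n$ the cells have diameter at most $\kappa/2$. In the definition of $D_{k_n}$, use $I=\mathbb R$ for cells contained in $\{|x'v|<\kappa\}$ and $I=\{|y|>L\}$ for the others. In both cases $\Phi_{\tilde\xi}(x,I)\ge1-\delta$ throughout the cell. Evaluating (3) at $(\hat H,\tilde\xi)$, we get

$$\frac12\le\hat H(\tilde A)\le\mu_{\tilde A}(\mathbb R^p)\le\tau+\frac{\varepsilon+3\delta}{1-\delta}.$$

This is impossible for large $n$. So $\tilde\theta$ is bounded whenever Step 1 finds a pair, and then $\|T_n-\tilde\theta\|\le1$. □

## APPENDIX B

**Proofs of efficiency results.** We use two consequences of (6).

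(a) $J(A)$ is nondecreasing in $A$.

(b) Under A1, if $M(A_n)\to0$, then every limit point of the bounded sequence $J(A_n)$ is at most $J(Z)$.

To see (b), note that A1 gives $Q(A_n\setminus Z)\to0$. Insert a fixed $g$ in (6), pass to the limit, and then minimize over $g$.

We also use an elementary fact. If $J$ is positive definite, $0\le J^*\le J$ and $\det J^*\ge(1-\eta)\det J$, then

$$J^*\ge(1-\eta)J. \tag{12}$$

Indeed, the eigenvalues of $J^{-1/2}J^*J^{-1/2}$ lie in $[0,1]$ and have product at least $1-\eta$.

PROOF OF THEOREM 4.1. Suppose first that each observation carries a label saying whether it is an outlier. The path is then differentiable in quadratic mean, with score $h'\ell+g$ on good observations and $w$ on outliers. Deleting the label preserves this differentiability and replaces the score by its conditional expectation [Le Cam and Yang (1988)]. With $q=dQ/dH$, the score of $H_t$ is therefore

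$$S=q(h'\ell+g)+(1-q)w.$$

These scores form a linear space. Since $q=1$ on $C$, we have $\int s_CS\,dH=J(C)h$. Thus $J(C)^{-1}s_C$ is an influence function for $\xi$ when the inverse exists.

For fixed $h$, the scores come arbitrarily close to $h's_C$ in $L^2(H)$. First choose $g$ to achieve the approximation on $C$. Off $C$, take for $w$ a truncation of $-q(h'\ell+g)/(1-q)$. Finally subtract the small mean of $S$ from both $g$ and $w$.

The influence function therefore lies in the closure of the tangent space, so it is the efficient one. The first two assertions are now the convolution theorem and its characterization of efficient estimators [van der Vaart (1998), Theorem 25.20 and Lemma 25.23].

If $Q(C)=0$, there are paths with any given $h$ and arbitrarily small score norm. The limiting total variation distance between $H^n$ and $H_{1/\sqrt n}^n$ can then be made arbitrarily small. The limit law of a regular estimator would be invariant under translation, which is impossible. □

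PROOF OF THEOREMS 4.2 AND 4.3 IN THE NORMAL MODEL. Lemma A.2 shows that $J(Z)$ is nonsingular. Write $k=k_n$. Eventually every member of $\mathcal A_k$ contained in $Z$ is accepted, and every accepted $A$ satisfies $D_k(H;A,\xi)\le2\tau$.

Define $\rho_A$ and $\rho_I$ by (3), with $M$ in place of $H$ and $\zeta=\xi$. On a cell where the section of $A$ is nonempty, $\mu_A=\mu+\rho_A$ and $\mu_I=\mu+\rho_I$. On the other cells $\rho_A=0$. Put $\omega(B)=\sup_{x\in B}(1+\|x\|^2)$ and

$$r_k=\sum_{B\in\mathcal P_k}\omega(B)\min_{I\in\mathcal I_k}\rho_I(B).$$

It follows that, eventually, every accepted $A$ satisfies

$$M(A)\le\int(1+\|x\|^2)\,d\rho_A\le2(1+pk^2)\tau+r_k. \tag{13}$$

*The case $\eta>0$.* We first show that $r_k\to0$. Let $M_x$ be the $x$-marginal of $M$, and let $L$ be an integer. Taking $I=\mathbb R$ shows that the cells outside $[-L,L]^p$ contribute at most a constant times the integral of $1+\|x\|^2$ under $M_x$ over that region. By A2 this is small for large $L$.

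On $[-L,L]^p$, each $\rho_I$ has a bounded density $h_I$ with respect to $M_x$. For fixed $j$, martingale convergence gives

$$\sum_{B\in\mathcal P_k,\ B\subset[-L,L]^p}\ \min_{I\in\mathcal I_j}\rho_I(B)\ \to\ \int_{[-L,L]^p}\min_{I\in\mathcal I_j}h_I\,dM_x.$$

As $j\to\infty$, the limit decreases to the mass of the measure $\nu$ on $[-L,L]^p$ with density $\inf_Ih_I$. Since $\nu\le\rho_I$ for all $I$, the argument of Lemma A.1 gives $\nu\otimes\Phi_\xi\le M$. Thus $\nu=0$ by A2. As $\omega$ is bounded on the cube, $r_k\to0$.

The population version of $\hat J(A)$ is

$$\int_Av_\xi(x,A)\,dH=J(A)+\int\Phi_\xi(x,A_x)\,v_\xi(x,A)\,d\rho_A.$$

The last integrand is at most $E_P(\ell\ell'\mid x)$, whose norm is $O(1+\|x\|^2)$. By (13), $\hat J(A)=J(A)+o_P(1)$ and $M(A)=o_P(1)$, uniformly over accepted sets. By (b), the maximum of $\det\hat J(A)$ over these sets is at most $\det J(Z)+o_P(1)$.

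Let $Z_j$ be the largest member of $\mathcal A_j$ contained in $Z$. Each $Z_j$ is eventually accepted, and $J(Z_j)\to J(Z)$ by the $L^2$ convergence in Lemma A.2. So the maximum converges to $\det J(Z)$, and the level of $\hat A$ is eventually bounded by a constant.

Only finitely many sets now compete. By (13), $\hat A$ is eventually $M$-null and hence, being open, contained in $Z$. Eventually it also satisfies $\det J(\hat A)\ge(1-\eta)\det J(Z)$. By (a) and (12), $J(\hat A)\ge(1-\eta)J(Z)$. Apply Lemma A.2 conditionally on the pilot sample, and let $V_n$ be the $\theta$-block of $J(\hat A)^{-1}$.

*The case $\eta=0$.* The bounds in A4 are polynomial in $k$ on $[-k,k]^p$, whereas the grid has mesh $2^{-k}$ and vertical range $2^k$. For large $k$, every cell $B$ therefore has an $I\in\mathcal I_k$ with $B\times I\subset Z$. Thus $r_k=0$.

If $\hat A$ contained a point of $K$, some accepted set would contain the ball of radius $2^{-k}$ around that point. By A3 and (2), this ball has $M$-mass at least $\varepsilon\exp\{-O(4^{ck})\}=n^{-o(1)}$. This contradicts (13). So eventually $\hat A\subset Z$.

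Since $Z_k$ is eventually accepted, $\hat A$ eventually contains any given compact subset of $Z$. Hence $H(Z\setminus\hat A)\to0$ in probability. Lemma A.2, applied conditionally on the pilot sample with $W=Z$, gives (8), because $n_0=o(n)$.

In both cases $\tilde\theta$ is consistent, so the replacement of $T_n$ by $\tilde\theta$ eventually does not occur. □

PROOF OF THEOREMS 4.2 AND 4.3 IN THE SEMIPARAMETRIC MODEL. We use the coordinates $(x,u)$, which changes only the constant in A3. By (a),

$$J(Z)\ge J(B_0\times\mathbb R)=i(f)\,\mu(B_0)\operatorname{Cov}_P(x\mid x\in B_0),$$

so $J(Z)$ is nonsingular. The reference pair eventually comes from one of finitely many anchors, and we may treat each of them separately. Write $k=k_n$.

*Approximation of the efficient score.* At $t=\theta$, the first factor in (5) has $\mu$-integral zero and the second has $F$-integral zero. So every $\varphi_{a,b}$ is orthogonal to $\mathcal N$ in $L^2(Q)$. By Lemma A.3 it vanishes outside the union of $Z$ and the box of $(a,b)$.

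Call a pair *interior* if the closure of its box lies in $Z$. We claim that the functions $\varphi_{a,b}$ of interior pairs span a dense subspace of

$$\mathcal S=\{\chi\in L^2(Q):\chi=0\text{ off }Z,\ \chi\perp\mathcal N\}.$$

Suppose $\chi\in\mathcal S$ is orthogonal to all of them. Put

$$\alpha(x)=\frac{\int\chi b_0\,dF}{\int b_0\,dF},\qquad\beta(u)=\frac{\int\chi a_0\,d\mu}{\int a_0\,d\mu},\qquad\gamma=\frac{\int\chi a_0b_0\,dQ}{\int a_0b_0\,dQ}.$$

Both $\alpha$ and $\beta$ are square integrable. Expanding (5) gives

$$0=\int\chi\,\varphi_{a,b}\,dQ=\int(\chi-\alpha-\beta+\gamma)\,ab\,dQ.$$

Passing to indicators of rational boxes shows that $\chi=\alpha+\beta-\gamma$ almost everywhere on $Z$. Hence $\int\chi^2dQ=\int\chi(\alpha+\beta-\gamma)\,dQ=0$, which proves the claim. The coordinates of $s_Z$ belong to $\mathcal S$.

*Convergence of the information.* By (10), each interior pair is eventually accepted. Also, eventually, the $1/k$-neighborhood of every accepted box has $M$-mass at most $2\tau$. On $K$ we have $\varphi_{a,b}=ab$ and $\partial\varphi_{a,b}/\partial u=ab'$. So $M$ contributes only $O^*(\tau)$ to $\Gamma$ and to $d=\int(\partial\varphi/\partial u)\,x'\,dH$. Integration by parts shows that $Q$ contributes $\int\varphi\ell'\,dQ$ to $d$.

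The inverse in $W_j$ has norm at most $k$. Hence $\hat J_j=J_j^Q+o_P(1)$ uniformly in $j\le k$, where

$$h'J_j^Qh=\max_w\Big\{2\int(w'\varphi)(h'\ell)\,dQ-\int(w'\varphi)^2\,dQ-\frac{\|w\|^2}j\Big\}. \tag{14}$$

Let $A_n$ be the union of $Z$ and the accepted boxes. In (14) we may replace $\ell$ by $s_{A_n}$, so $J_j^Q\le J(A_n)$. Eventually $M(A_n)\le2k\tau$, and (b) gives $J_j^Q\le J(Z)+o_P(1)$ uniformly in $j$.

For a lower bound, approximate $s_Z$ within $\delta$ in $L^2(Q)$ using finitely many interior pairs, and insert the coefficients in (14). There are constants $j_\delta$ and $C_\delta$ such that, eventually,

$$J_j^Q\ge J(Z)-(\delta^2+C_\delta/j)\,\mathrm{Id}\qquad\text{for }j_\delta\le j\le k.$$

Thus $\hat J_k\to J(Z)$ in probability. For $\eta>0$, the selected $j$ is eventually bounded by a constant.

*Expansion of the estimator.* Eventually every box used in Step 3 lies in $Z$. For $\eta>0$ this holds because only finitely many boxes can be used, and each one used has $M$-mass at most $2\tau$. For $\eta=0$ it follows from A3 and (2), since the $1/k$-neighborhood of a box meeting $K$ has $M$-mass at least $n^{-o(1)}$.

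On this event $e(\theta)=0$, $\varphi=0$ on $K$, $\int\varphi\,dH=0$ and $J_j=J_j^Q\le J(Z)$. The determinant of $J_j$ is eventually bounded away from zero. Taylor expansion of (4) gives

$$\tilde e(\hat\theta)=\int\varphi\,d\tilde H-d(\hat\theta-\theta)+O^*(n^{-1}).$$

Moreover, $\hat J_j^{-1}\hat W_j'=J_j^{-1}W_j'+O^*(n^{-1/2})$ and $W_j'd=J_j$. Consequently

$$T_n-\theta=J_j^{-1}\int W_j'\varphi\,d\tilde H+O^*(n^{-1}). \tag{15}$$

Given the pilot sample, the leading term is an average of i.i.d. centered vectors.

For $\eta>0$ there are finitely many possible integrands, so the central limit theorem applies with

$$V_n=J_j^{-1}W_j'\Gamma W_jJ_j^{-1}\le J_j^{-1}.$$

This matrix is nonsingular because $\int W_j'\varphi\,\ell'\,dQ=J_j$. Eventually $\det J_j\ge(1-\eta)\det J(Z)$, and (12) gives $V_n\le V/(1-\eta)$.

For $\eta=0$, completing the square in (14) gives

$$\int\|W_k'\varphi-s_Z\|^2\,dH\le\operatorname{tr}\{J(Z)-J_k\}=o_P(1).$$

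So (15) implies (8). □

PROOF OF THEOREM 4.4. (i) Let $T_n$ be the estimator. For finitely supported $G$, its influence function is zero on $K$ and equals a fixed function $\psi^0$ elsewhere. The first coordinate $\psi^0_1$ has mean zero and positive variance under $P$. Choose $z^*$ in the support of the restriction of $P$ to $\{\psi^0_1>0\}$. Let $P_j$ be $P$ conditioned on

$$\{\psi^0_1>0,\ \|z-z^*\|<1/j\}.$$

We construct finitely supported distributions $G_j$ and increasing sample sizes $N_j$, starting from a point mass $G_1$ and $N_0=1$. Given $G_j$, consider

$$G_{j,n}=(1-\lambda/\sqrt n)\,G_j+(\lambda/\sqrt n)\,P_j. \tag{16}$$

The signed measure $P_j-G_j$ has a bounded density with respect to $(1-\varepsilon)P+\varepsilon G_j$. By (8) and Le Cam's third lemma, under the contamination (16), $\sqrt n(T_n-\theta)$ converges to a normal law with covariance $V$ and mean $\lambda\varepsilon\int\psi^0dP_j\ne0$.

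Choose $\lambda$ large, and then $n=N_j>N_{j-1}$ large, so that

$$\Pr\{\sqrt n\,\|T_n-\theta\|>j\}>0.9,\qquad\lambda/\sqrt n\le2^{-j}/(10N_{j-1}). \tag{17}$$

Now replace $P_j$ in (16) by the empirical distribution of $L$ independent draws from $P_j$. Averaged over these draws, the law of the sample changes by at most $n^2/L$ in total variation, since the two laws can be coupled unless some draw is used twice. For large $L$, some realization therefore keeps the probability in (17) above $0.8$. Call the resulting contamination $G_{j+1}$.

By (17), $G_j$ converges in total variation to a distribution $G$, which is within $1/(10N_j)$ of $G_{j+1}$. Under $G$, the probability in (17) exceeds $0.7$ at $n=N_j$ for every $j$. So $T_n$ is not $n^{1/2}$-consistent.

The distribution $G$ is purely atomic, and its atoms can accumulate only at $z^*$. Its support is compact and countable, which gives A1, as well as A2 in the normal model and U2 and U3 in the semiparametric model. In the normal model, an open set on which some parameter fits contains no atom and hence lies in $Z$. The impossibility of (9) then gives R2 with $m=0$.

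(ii) Suppose an estimator is efficient throughout the model. Fix $\pi$, and put $\delta_j=1/4+1/(4j)$. Let $G_1$ have the decreasing triangular density on $[0,1-\delta_1]$, and let $P_j$ have the decreasing triangular density on $[0,1-\delta_{j+1}]$. Repeat the construction with $G_{j+1}$ given directly by (16). Each $G_j$ belongs to the model with $\delta=\delta_j$.

The mixture density is at least $\pi$, so Le Cam's third lemma applies again. The limiting shift is

$$\lambda(1-\pi)\,P_j([1-\delta_j,1])/\delta_j>0,$$

and (17) can be arranged with $\pi$ in place of $\theta$. The densities of the $G_j$ are bounded by 4 and converge uniformly. Their limit is continuous, nonincreasing and positive exactly on $[0,3/4)$, so it belongs to the model. At this limit the estimator is not $n^{1/2}$-consistent, which contradicts its efficiency. □
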